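# Sharp convergence factors for symmetric saddle point iterations with prescribed eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact Uzawa, block triangular, symmetrized inexact Uzawa, and inexact block factorization preconditioners for symmetric saddle point systems. We ask how far Notay's energy norm bounds can be improved when the eigenvalues of the iteration matrix $T$ are known exactly. The inner preconditioners are symmetric positive definite, with spectral bounds $0<\underline\mu<1\le\overline\mu<2$ for the top left block and $0<\underline\nu<1<\overline\nu$ for the Schur complement. The best convergence factor that follows from these bounds and a given spectral radius $\rho(T)>0$, uniformly in the system size, is shown to be $\max(\rho_*,\rho(T))$, with $\rho_*$ explicit. For the first three preconditioners, nilpotent iteration matrices sustain any factor below $\rho_*$ for a number of steps proportional to their order. For the fourth, if $\overline\nu<2$ and $\overline\mu>1+1/\overline\nu$, the error can grow exponentially for that long although $\rho(T)$ is arbitrarily small. For the symmetrized method, and for the two triangular ones when $\overline\mu=1$, we also identify the region that must be added to the spectrum to obtain valid bounds for Krylov subspace methods.

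**Key words.** saddle point, inexact Uzawa, block preconditioner, nonnormality, lower bound, GMRES

**AMS subject classifications.** 65F08, 65F10, 15A60

## 1. Introduction

This paper is about linear systems with matrix

$$
K=\begin{pmatrix}A&B^T\\B&-C\end{pmatrix},
$$

where $C$ is symmetric nonnegative definite, and both $A$ and $S=C+BA^{-1}B^T$ are symmetric positive definite (SPD). Given SPD approximations $M_A$ of $A$ and $M_S$ of $S$, set

$$
P_{\rm uza}=\begin{pmatrix}M_A&\\B&-M_S\end{pmatrix},\qquad P_{\rm bt}=P_{\rm uza}^T,\qquad U=\begin{pmatrix}I&M_A^{-1}B^T\\&I\end{pmatrix},
$$

$$
P_{\rm sym}=U^T\begin{pmatrix}M_A(2M_A-A)^{-1}M_A&\\&-M_S\end{pmatrix}U,\qquad P_{\rm bf}=P_{\rm uza}U .
$$

The four matrices $P$ are the *inexact Uzawa*, *block triangular*, *symmetrized inexact Uzawa*, and *inexact block factorization* preconditioners. We write $T=I-P^{-1}K$ and measure errors in the energy norm associated with $E=\operatorname{diag}(A,S)$.

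Throughout, we fix numbers

$$
0<\underline\mu<1\le\overline\mu<2,\qquad 0<\underline\nu<1<\overline\nu, \tag{1.1}
$$

and denote by $\mathcal C$ the class of all systems $(K,M_A,M_S)$, of any size, such that

$$
\sigma(M_A^{-1}A)\subset[\underline\mu,\overline\mu],\qquad \sigma(M_S^{-1}S)\subset[\underline\nu,\overline\nu].
$$

The endpoints need not be attained. The class is closed under direct sums. We put $\rho_A=\max(1-\underline\mu,\overline\mu-1)$ and $\rho_S=\max(1-\underline\nu,\overline\nu-1)$.

Eigenvalue enclosures for these methods are given in [13, 19], and norm estimates in [1, 4, 5, 14, 19]. In particular, for $\rho_S<1$, Notay [14] proves $\|T^m\|_E\le\xi\hat\rho^{\,m}$ with $\xi$ independent of the system size and

$$
\hat\rho^{\,2}=\begin{cases}
\rho_A+\rho_S^2-\rho_A\rho_S^2&\text{for }P_{\rm uza},P_{\rm bt},\text{ if }\overline\mu=1,\\
\rho_A^2+\rho_S^2-\rho_A^2\rho_S^2&\text{for }P_{\rm sym},\\
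\max\bigl(\rho_A^2+\rho_S^2-\rho_A^2\rho_S^2,\ \frac{2\rho_A^2}{1+\rho_A}\bigr)&\text{for }P_{\rm bf},\text{ if }\overline\mu\le1+\frac{\rho_S}{1+\rho_S}.
\end{cases} \tag{1.2}
$$

His motivation is that eigenvalues may say little about the first iterations when $T$ is not normal. For general matrices, this is established by Greenbaum, Pták, and Strakoš [8]. However, their construction respects neither the saddle point structure nor given bounds on inner preconditioners, and in some cases this structure makes eigenvalues reliable. If $A-M_A$ is SPD, then $P_{\rm uza}^{-1}K$ is self-adjoint in a suitable inner product [3, 9]. If $M_A=A$, convergence reduces to that for the Schur complement [18]. One might therefore hope to replace $\hat\rho$ with the actual spectral radius. We know of no earlier result that decides this for the class $\mathcal C$.

We show that the replacement is possible down to an explicit threshold, and no further. The threshold is

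$$
\rho_*=\begin{cases}
\sqrt{1-\underline\mu}&\text{for }P_{\rm uza},P_{\rm bt},\\
\rho_A&\text{for }P_{\rm sym},\\
\max\bigl(f(\underline\mu,\underline\nu),f(\overline\mu,\overline\nu)\bigr)&\text{for }P_{\rm bf},
\end{cases} \tag{1.3}
$$

where

$$
f(\mu,\nu)=\min\left(\sqrt{(1-\mu)(1-\mu\nu)},\ \frac{2|1-\mu|}{2-\mu}\right).
$$

Every system in $\mathcal C$ satisfies $\|T^m\|_E\le\xi m^2\max(\rho_*,\rho(T))^m$, and $\rho_*$ cannot be lowered, however small a positive bound is imposed on $\rho(T)$ (Theorem 4.3).

For the first three preconditioners, the examples even have $\sigma(P^{-1}K)=\{1\}$, as with exact inner solves. They exist for arbitrarily small $\rho_S$, and $\hat\rho\to\rho_*$ as $\rho_S\to0$. Thus Notay's factors are approached by nilpotent iteration matrices. The same construction gives lower bounds for GMRES (Theorem 4.6).

Section 2 brings the four iteration matrices to a common form. The examples are built in section 3. Section 4 supplies matching upper bounds and states the convergence results, which are illustrated in section 5 and discussed in section 6.

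## 2. A common form for the iteration matrices

Congruence with $\operatorname{diag}(M_A^{-1/2},M_S^{-1/2})$ changes neither $\sigma(T)$ nor energy norms. We therefore assume $M_A=I$ and $M_S=I$. Then $K$, $P$, $E$, and their inverses have Euclidean norms bounded in terms of (1.1). In particular, $\|\cdot\|_E$ is uniformly equivalent to the Euclidean norm $\|\cdot\|$. Unless stated otherwise, $c$ denotes a positive constant depending only on (1.1). Inequalities between symmetric matrices refer to their quadratic forms.

Let $k=2$ for $P_{\rm bf}$ and $k=1$ otherwise. Let $[\underline a,\overline a]=[1-\rho_A^2,1]$ for $P_{\rm sym}$ and $[\underline a,\overline a]=[\underline\mu,\overline\mu]$ otherwise. Thus $\rho_*^2=1-\underline a$ whenever $k=1$. Define $\mathcal Z$ as the set of real matrices

$$
Z=\begin{pmatrix}R&-B^T\\BR^k&I-S+BR^kA^{-1}B^T\end{pmatrix},\qquad R=I-A, \tag{2.1}
$$

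where $A$ and $S$ are symmetric and

$$
\underline aI\le A\le\overline aI,\qquad \underline\nu I\le S\le\overline\nu I,\qquad BA^{-1}B^T\le S. \tag{2.2}
$$

The following lemma rearranges reductions made in [13, 14].

**Lemma 2.1.** *For each system in $\mathcal C$ there are square matrices $X,Y$ with $T=XY$, $YX\in\mathcal Z$, and $\|X\|,\|Y\|\le c$. Every element of $\mathcal Z$ arises in this way.*

*Proof.* Let

$$
T_A=\begin{pmatrix}R&-B^T\\&I\end{pmatrix},\qquad T_S=\begin{pmatrix}I&\\B&I-C\end{pmatrix}.
$$

By [14, Theorem 2.1], the iteration matrices for $P_{\rm uza}$, $P_{\rm bt}$, and $P_{\rm sym}$ are $T_ST_A$, $T_AT_S$, and $T_AT_ST_A$, respectively. Since $(I-R)A^{-1}=I$, the product $T_ST_A$ is (2.1) with $k=1$. This settles the first two cases.

For $P_{\rm sym}$, take $F=\operatorname{diag}((I+R)^{1/2},I)$, $X=T_AF$, and $Y=F^{-1}T_ST_A$. Then $YX$ is (2.1) with $k=1$ and with $A,B$ replaced by $A'=I-R^2$ and $B'=B(I+R)^{1/2}$. The matrices $BA^{-1}B^T$ and $S$ are unchanged. Conversely, any $A'$ with spectrum in $[1-\rho_A^2,1]$ comes from $R=\pm(I-A')^{1/2}$, and one of the two signs gives $\sigma(A)\subset[\underline\mu,\overline\mu]$.

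For $P_{\rm bf}$, multiplication gives

$$
UTU^{-1}=\begin{pmatrix}R&\\&I\end{pmatrix}Y_0,\qquad Y_0=\begin{pmatrix}I&-B^T\\BR&I-C-B(I+R)B^T\end{pmatrix}.
$$

Take $X=U^{-1}\operatorname{diag}(R,I)$ and $Y=Y_0U$, and use $I+R=(I-R^2)A^{-1}$. ∎

In particular, $\sigma(T)=\sigma(Z)$ for $Z=YX$. We shall also use the identity

$$
r^k|1-z|^2-|r-z|^2=(1-r)\bigl(\beta(z)\,r-|z|^2\bigr),\qquad r\in\mathbb R,\ z\in\mathbb C, \tag{2.3}
$$

where $\beta(z)=1$ if $k=1$, and $\beta(z)=1-|1-z|^2$ if $k=2$.

## 3. Systems with prescribed eigenvalues

### 3.1. Embedding a given matrix

The matrix (2.1) is self-adjoint in an indefinite inner product. We choose $B$ and $S$ so that it has a neutral invariant subspace of half the dimension, a standard notion in that setting [6].

**Lemma 3.1.** *Let $A$ and $R^k=(I-A)^k$ be SPD, let $W$ be the SPD square root of $R^k$, and let $N$ be any real matrix of the same order. Set*

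$$
B=(R-N)^TW^{-1},\qquad S=(I-N)^TA^{-1}(I-N). \tag{3.1}
$$

*Then the matrix (2.1) satisfies $\sigma(Z)=\sigma(N)$ and*

$$
Z\begin{pmatrix}W^{-1}\\I\end{pmatrix}=\begin{pmatrix}W^{-1}\\I\end{pmatrix}N. \tag{3.2}
$$

*Proof.* Because $R-N=(I-N)-A$, the bottom right block of $Z$ is

$$
I-S+(R-N)^TA^{-1}(R-N)=N+N^T-R .
$$

Hence

$$
\begin{pmatrix}W&\\&I\end{pmatrix}Z\begin{pmatrix}W^{-1}&\\&I\end{pmatrix}
=\begin{pmatrix}R&N-R\\R-N^T&N+N^T-R\end{pmatrix}
=\begin{pmatrix}I&\\I&I\end{pmatrix}\begin{pmatrix}N&N-R\\&N^T\end{pmatrix}\begin{pmatrix}I&\\-I&I\end{pmatrix},
$$

which gives both claims. ∎

Here is a first example. Let $J$ be the $n\times n$ shift, with $J\mathbf e_1=0$ and $J\mathbf e_i=\mathbf e_{i-1}$. For $0<t<1$, take $k=1$, $R=t^2I$, and $N=tJ$. This yields

$$
K=\begin{pmatrix}(1-t^2)I&tI-J\\tI-J^T&-\mathbf e_1\mathbf e_1^T\end{pmatrix}.
$$

The inexact Uzawa iteration matrix is nilpotent. Nevertheless, by (3.2), the energy norm of the initial error $(t^{-1}\mathbf e_n,\mathbf e_n)$ is multiplied by exactly $t$ in each of the first $n-2$ steps.

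In this example the spectrum of $S$ is only confined to $[\frac{1-t}{1+t},\frac{1+t}{1-t}]$. More work is needed to meet arbitrary bounds $\underline\nu,\overline\nu$.

### 3.2. The admissible region

Call a pair $(z,a)\in\mathbb C\times\mathbb R$ *admissible* if, with $r=1-a$,

$$
\underline a<a<\overline a,\qquad \underline\nu\,a<|1-z|^2<\overline\nu\,a,\qquad |z|^2<\beta(z)\,r. \tag{3.3}
$$

By (2.3), the last condition means $|r-z|^2<r^k|1-z|^2$, and it implies $r^k>0$. Thus (3.3) is the strict scalar version of (2.2) for the choice (3.1).

Admissible pairs form an open set, and for fixed $z$ the admissible values of $a$ form an interval. Let $\mathcal D$ be the open set of those $z$ for which this interval is nonempty.

**Lemma 3.2.** *One has $\sup_{z\in\mathcal D}|z|\ge\rho_*$. If $k=1$, then $\mathcal D$ is connected and contains $0$. It is obtained by making the inequalities strict in*

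$$
\Omega=\bigl\{z:\ |z|\le\rho_*,\quad \underline\nu\,(1-\rho_*^2)\le|1-z|^2\le\overline\nu\,(1-|z|^2)\bigr\}, \tag{3.4}
$$

*and its closure is $\Omega$. If $k=2$, every connected component of $\mathcal D$ contains real points arbitrarily close to $0$.*

*Proof.* Write $d=|1-z|^2$. For $k=1$, conditions (3.3) read

$$
\max(\underline a,\ d/\overline\nu)<a<\min(1-|z|^2,\ d/\underline\nu),
$$

which gives the stated description of $\mathcal D$. Let $\mathcal O$ be the circle $|z|^2+|1-z|^2=1$, which passes through $0$ and $1$. By (1.1), its arc $|z|<\rho_*$ lies in $\mathcal D$. Any point of $\mathcal D$ can be joined to this arc within $\mathcal D$ by keeping $|z|$ fixed and moving $d$ monotonically to $1-|z|^2$. For a point of $\Omega$, an arbitrarily small move of this kind makes the two inequalities on $d$ strict. A small contraction toward $0$ then gives a point of $\mathcal D$. This proves all claims for $k=1$.

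Let $k=2$, and fix $a\in(\underline\mu,\overline\mu)$ with $a\ne1$. For real $x$, the pair $(x,a)$ is admissible exactly when $x$ lies strictly between $0$ and $2r/(1+r)$ and $\underline\nu a<(1-x)^2<\overline\nu a$. These points form an interval $I_a\subset(-\infty,1)$ containing $1-\sqrt a=r/(1+\sqrt a)$.

If $(z,a)$ is admissible, move $z$ along its circle about $1$ to the real point $1-|1-z|$. This decreases $|z|$ and preserves admissibility. Continue within $I_a$ to $1-\sqrt a$, and then let $a$ tend to $1$. This proves the claim about components.

Conversely, start at $x\in I_a$ and move along its circle about $1$. The pair stays admissible until $|z|^2$ reaches $r\beta(x)$. This value is reached because $r\beta(x)=rx(2-x)<(2-x)^2$. As $x$ tends to the end of $I_a$ farthest from $0$, the value tends to $f(a,\underline\nu)^2$ if $a<1$, and to $f(a,\overline\nu)^2$ if $a>1$. Letting $a\to\underline\mu$ or $a\to\overline\mu$ completes the proof. ∎

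### 3.3. Hiding an eigenvalue

We now make any nonzero point of $\mathcal D$ an almost exact eigenvalue while placing the true spectrum elsewhere. The tool is a nilpotent matrix that is nearly symmetric. Such matrices go back to Kahan [11], and the approximation of normal operators by nilpotent ones was characterized by Herrero [10]. The exponentially accurate approximate eigenvectors used below are those of Reichel and Trefethen [16].

**Lemma 3.3.** *For each $\delta\in(0,1]$ there is $\theta\in(0,1)$ with the following property. For every $n$ there are real $n\times n$ matrices $V,H$ and a unit vector $\mathbf y$ such that $V$ is strictly upper triangular, $H$ is symmetric, and*

$$
0\le H\le I,\qquad \|V-H\|\le\delta,\qquad \|V\mathbf y-\mathbf y\|\le(1-\theta)^{-2}\theta^n .
$$

*Proof.* Let $\theta=(1-e^{-3/\delta})^{1/2}$ and

$$
\phi(s)=-\tfrac\delta3\log(1-\theta s)=\sum_{j\ge1}\phi_js^j .
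$$

Then $\phi(\theta)=1$ and $0<\phi_j\le\theta^j$. On $|s|=1$,

$$
|\operatorname{Im}\phi|\le\tfrac{\pi\delta}6,\qquad -\tfrac\delta3\log2\le\operatorname{Re}\phi\le1+\tfrac\delta3\log2 .
$$

Take $V=\phi(J)$, and let $H$ be the Toeplitz matrix with the real even symbol $\min(1,\max(0,\operatorname{Re}\phi))$. Then $0\le H\le I$. The symbols of $V$ and $H$ differ by at most $\delta$, so $\|V-H\|\le\delta$.

For $\mathbf y=(1,\theta,\dots,\theta^{n-1})^T$,

$$
0\le(\mathbf y-V\mathbf y)_i=\sum_{j>n-i}\phi_j\theta^{i-1+j}\le\theta^n\sum_{j>n-i}\theta^j .
$$

Sum over $i$ and normalize, using $\|\mathbf y\|\ge1$. ∎

**Theorem 3.4** (systems with a hidden eigenvalue). *Consider any of the four preconditioners, and let $z_0$ and $z_1\ne0$ lie in the same connected component of $\mathcal D$. There are $c_1>0$ and $\theta\in(0,1)$ such that, for every sufficiently large $n$, some system in $\mathcal C$ with $A$ and $C$ of order $2n$ satisfies*

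$$
\sigma(T)=\{z_0,\overline{z_0}\},\qquad \|T\mathbf w-z_1\mathbf w\|_E\le c_1\theta^n
$$

*for a complex vector $\mathbf w$ with $\|\mathbf w\|_E=1$. One can also impose $C=0$, at the price of doubling the order of $A$ and adding the eigenvalue $0$.*

*Proof.* Join $z_0$ to $z_1$ by a path $z(t)$, $0\le t\le1$, in $\mathcal D$. Admissibility is an open condition that is convex in $a$. A partition of unity therefore gives a continuous $a(t)$ such that every $(z(t),a(t))$ is admissible. By uniform approximation with fixed endpoints, we may assume that $z=g+ih$ with real polynomials $g,h$.

With $V,H$ from Lemma 3.3, set

$$
A=\begin{pmatrix}a(H)&\\&a(H)\end{pmatrix},\qquad N=\begin{pmatrix}g(V)&-h(V)\\h(V)&g(V)\end{pmatrix},
$$

and define $B,S$ by (3.1). The first condition in (2.2) holds and $R^k$ is SPD. The norms of $A^{-1}$ and $W^{-1}$ are bounded in terms of the path.

To check the other two conditions, first replace $V$ with $H$ in $N$. Then $N$ and $A$ are simultaneously unitarily diagonalizable. The eigenvalues of $S$ and of $S-BA^{-1}B^T$ are, respectively,

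$$
\frac{|1-z(t)|^2}{a(t)}\quad\text{and}\quad\frac{r(t)^k|1-z(t)|^2-|r(t)-z(t)|^2}{a(t)\,r(t)^k},\qquad t\in\sigma(H)\subset[0,1],
$$

where $r(t)=1-a(t)$. By (3.3) and compactness, both conditions hold with a positive margin depending only on the path. Returning to $V$ changes $N$, and hence $S$ and $BA^{-1}B^T$, by $O(\delta)$ in norm. This estimate is uniform in $n$, because $g,h$ are fixed polynomials and $\|V\|\le2$. Fix $\delta$ so small that the change is below the margin. Then $Z\in\mathcal Z$ for every $n$.

The matrix $N$ is unitarily similar to the direct sum of $z(V)$ and its complex conjugate. As $V$ is nilpotent, Lemma 3.1 gives $\sigma(Z)=\{z_0,\overline{z_0}\}$. Since $t-1$ divides $z(t)-z_1$, we have $\|z(V)\mathbf y-z_1\mathbf y\|=O(\theta^n)$. Thus (3.2) provides a unit vector $\mathbf x$ with $\|Z\mathbf x-z_1\mathbf x\|=O(\theta^n)$.

Let $T=XY$ and $Z=YX$ as in Lemma 2.1. Then $(T-z_1I)X\mathbf x=X(Z-z_1I)\mathbf x$, while

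$$
\|Y\|\,\|X\mathbf x\|\ge\|Z\mathbf x\|\ge|z_1|/2
$$

for large $n$. Normalizing $X\mathbf x$ gives $\mathbf w$.

For the last claim, put $C_0=S-BA^{-1}B^T$. Before applying Lemma 2.1, replace $A$ with $\operatorname{diag}(A,I)$ and $B$ with $(B\ \ C_0^{1/2})$, keeping $S$. The resulting system has $C=0$. The new block column of $Z$ vanishes, so only the eigenvalue $0$ is added. The vector $\mathbf x=(\mathbf u,\mathbf v)$ extends to $(\mathbf u,-z_1^{-1}C_0^{1/2}\mathbf v,\mathbf v)$ with the same residual norm. ∎

## 4. Convergence analysis

### 4.1. Resolvent estimates

We next limit where eigenvalues can be hidden. The starting point is that eigenvectors for nonreal eigenvalues are neutral in the indefinite inner product. This fact underlies the enclosures in [2, 13] and the theory of spectrum of definite type [12]. We need a version for approximate eigenvectors. Put $L=3+3\max(\rho_*,\sup_{Z\in\mathcal Z}\|Z\|)$.

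**Lemma 4.1.** *Let $Z\in\mathcal Z$, and let $z$ be nonreal with $|z|\le L$. If $|z|>\rho_*$, then*

$$
\|(zI-Z)^{-1}\|\le\frac{c}{(|z|-\rho_*)\,|\operatorname{Im}z|}. \tag{4.1}
$$

*If $k=1$, $\overline a=1$, and $\operatorname{dist}(z,\Omega)\ge\varepsilon>0$, then*

$$
\|(zI-Z)^{-1}\|\le\frac{c_\varepsilon}{|\operatorname{Im}z|}, \tag{4.2}
$$

*where $c_\varepsilon$ depends only on $\varepsilon$ and (1.1).*

*Proof.* For a complex unit vector $\mathbf x=(\mathbf u,\mathbf v)$, set

$$
\eta=\|(Z-zI)\mathbf x\|/|\operatorname{Im}z|,\qquad d=|1-z|^2 .
$$

We need lower bounds on $\eta$, so we may assume that $\eta$ is below a small constant. All constants in $O(\eta)$ depend only on (1.1).

Let $G=\operatorname{diag}(-R^k,I)$. Since $GZ$ is symmetric, the imaginary part of $\mathbf x^*G(Z-zI)\mathbf x$ is $-(\operatorname{Im}z)\,\mathbf x^*G\mathbf x$. Hence

$$
\|\mathbf v\|^2=\mathbf u^*R^k\mathbf u+O(\eta). \tag{4.3}
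$$

As $\|R\|\le1$, this implies $\|\mathbf u\|^2\ge1/3$.

The first block row gives $B^T\mathbf v=(R-zI)\mathbf u+O(\eta)$. Multiply the second block row by $\mathbf v^*$, and substitute this relation and (4.3). With $Q=(R-\overline zI)A^{-1}(R-zI)$, we obtain

$$
\mathbf v^*S\mathbf v=\mathbf u^*R^k\bigl(R-\overline zI+(1-z)I+Q\bigr)\mathbf u+O(\eta)
=d\,\mathbf u^*R^kA^{-1}\mathbf u+O(\eta), \tag{4.4}
$$

where the last step uses $R-zI=(1-z)I-A$. On the other hand, (2.2) gives $\mathbf v^*S\mathbf v\ge\mathbf u^*Q\mathbf u-O(\eta)$. By (2.3), it follows that

$$
|z|^2\le\beta(z)\,r+O(\eta),\qquad r=\mathbf u^*R\mathbf u/\|\mathbf u\|^2\in[1-\overline a,\,1-\underline a]. \tag{4.5}
$$

To prove (4.1), assume $|z|>\rho_*$ and recall that $\rho_*>0$. We must show $|z|\le\rho_*+O(\eta)$. For $k=1$ this follows directly from (4.5).

For $k=2$, (4.5) bounds $|r|$ away from zero, and hence also $\mathbf u^*R^2\mathbf u\ge r^2/3$. Now insert

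$$
\underline\nu I\le S\le\overline\nu I,\qquad R^2/\overline\mu\le R^2A^{-1}\le R^2/\underline\mu
$$

into (4.4), and use (4.3). This gives

$$
\underline\mu\,\underline\nu-O(\eta)\le d\le\overline\mu\,\overline\nu+O(\eta).
$$

Let $(\mu,\nu)=(\underline\mu,\underline\nu)$ if $d\le1$, and $(\mu,\nu)=(\overline\mu,\overline\nu)$ otherwise. Then (4.5) yields $|z|^2\le(1-\mu)(1-d)+O(\eta)$. Using first the bounds on $d$, and then $1-d=2\operatorname{Re}z-|z|^2$, we get

$$
|z|^2\le(1-\mu)(1-\mu\nu)+O(\eta),\qquad (2-\mu)|z|^2\le2|1-\mu|\,|z|+O(\eta).
$$

Therefore $|z|\le f(\mu,\nu)+O(\eta)$, as required.

To prove (4.2), let $z\notin\Omega$. Since $0$ is interior to $\Omega$, (4.5) bounds $r$ below by a positive constant. Here $0\le R\le(1-\underline a)I$, and $t\mapsto t/(1-t)$ is convex on $[0,1)$, so

$$
\frac r{1-r}\le\frac{\mathbf u^*RA^{-1}\mathbf u}{\|\mathbf u\|^2}\le\frac r{\underline a}.
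$$

With (4.3) and (4.4), this gives

$$
\underline\nu\,\underline a-O(\eta)\le d\le\overline\nu(1-r)+O(\eta).
$$

Together with (4.5), it shows that $z$ satisfies the three inequalities in (3.4) up to $O(\eta)$. On the compact set where $|z|\le L$ and $\operatorname{dist}(z,\Omega)\ge\varepsilon$, their largest violation has a positive minimum. Hence $\eta\ge1/c_\varepsilon$. ∎

Away from the eigenvalues, the factor $1/|\operatorname{Im}z|$ is removed by a classical use of the maximum principle.

**Lemma 4.2.** *Let the matrix function $F$ be holomorphic near the disc $|\zeta-z|\le2s$, and let $|\operatorname{Im}\zeta|\,\|F(\zeta)\|\le M$ on that disc. Then $\|F(z)\|\le2M/s$.*

*Proof.* Only the case $|\operatorname{Im}z|<s$ needs an argument. Let $x=\operatorname{Re}z$ and $q(\zeta)=(\zeta-x)^2-s^2$. On the circle $|\zeta-x|=s$ we have $|q(\zeta)|=2s|\operatorname{Im}\zeta|$. Thus $\|qF\|\le2sM$ on and inside this circle, while $|q(z)|\ge s^2$. ∎

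### 4.2. Stationary iterations

**Theorem 4.3** (best convergence factor for a given spectral radius). *Assume (1.1), consider any of the four preconditioners, and define $\rho_*$ by (1.3).*

1. *There is $\xi$, depending only on (1.1), such that for every system in $\mathcal C$ and every $m\ge1$,*
$$
\|T^m\|_E\le\xi\,m^2\max\bigl(\rho_*,\rho(T)\bigr)^m. \tag{4.6}
$$
2. *Let $0<\varrho<\rho_*$ and $\tau>0$. There is $\gamma>0$ such that, for every sufficiently large $n$, some system in $\mathcal C$ with $6n$ unknowns and $C=0$ satisfies*
$$
\rho(T)\le\tau\qquad\text{and}\qquad\|T^m\|_E\ge\varrho^m\quad\text{for }1\le m\le\gamma n .
$$
*For $P_{\rm uza}$, $P_{\rm bt}$, and $P_{\rm sym}$, one may take $\tau=0$.*

*Consequently, if $\tau>0$ is the spectral radius of $T$ for some system in $\mathcal C$, then*

$$
\lim_{m\to\infty}\Bigl(\sup_{\mathcal C:\ \rho(T)=\tau}\|T^m\|_E\Bigr)^{1/m}=\max(\rho_*,\tau). \tag{4.7}
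$$

*Proof.* Let $t=\max(\rho_*,\rho(T))$, $s=t/(4m)$, and $|z|=t(1+1/m)$. On the disc of radius $2s$ about $z$ we have $t+2s\le|\zeta|\le L$. The resolvent of $Z$ is holomorphic there, so (4.1) and Lemma 4.2 give $\|(zI-Z)^{-1}\|\le c/s^2$. Since $t\ge\rho_*$, Cauchy's formula yields $\|Z^{m-1}\|\le c\,m^2t^m$. As $T^m=XZ^{m-1}Y$, this proves (4.6).

For part 2, Lemma 3.2 gives $z_1\in\mathcal D$ with $|z_1|>\varrho$. It also gives a point $z_0$ in the same component with $|z_0|\le\tau$, and we can take $z_0=0$ if $k=1$. Apply Theorem 3.4 with $C=0$. Let $b$ bound $|z_1|$ and all norms $\|T\|_E$ over $\mathcal C$. Factoring $T^m-z_1^mI$ gives

$$
\|T^m\|_E\ge|z_1|^m-c_1mb^{m-1}\theta^n\ge\varrho^m+m\bigl((|z_1|-\varrho)\varrho^{m-1}-c_1b^{m-1}\theta^n\bigr).
$$

Here we used that a real matrix has the same norm on real and complex vectors. Choose $\gamma>0$ with $(b/\varrho)^\gamma\theta<1$. The last term is then nonnegative for $m\le\gamma n$ and large $n$.

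Finally, take the direct sum of these systems with one for which $\rho(T)=\tau$. The supremum in (4.7) is then seen to be at least $\max(\rho_*,\tau)^m$. The matching upper bound is (4.6). ∎

Hence no information on the spectral radius can bring the factors (1.2) below $\rho_*$. Sometimes nothing can be gained. For $P_{\rm bf}$ with $\overline\mu=1$ and $1-\underline\nu=\rho_S=\rho_A/(1+\rho_A)$, one finds

$$
\rho_*^2=\frac{2\rho_A^2}{1+\rho_A}=\hat\rho^{\,2}.
$$

In the other direction, (4.6) needs neither of the scaling conditions in (1.2). Without these conditions, the block factorization behaves differently from the other three preconditioners.

**Corollary 4.4.** *Assume (1.1) and $\overline\nu<2$, so that $\rho_A,\rho_S<1$. Let $0<\tau<1$, and let $e_m$ be the supremum of $\|T^m\|_E$ over the systems in $\mathcal C$ with $\rho(T)\le\tau$. For $P_{\rm uza}$, $P_{\rm bt}$, and $P_{\rm sym}$, one has $e_m\to0$ geometrically. For $P_{\rm bf}$, this holds if and only if $\overline\mu<1+1/\overline\nu$. If $\overline\mu>1+1/\overline\nu$, then for $P_{\rm bf}$ one has $e_m\ge\rho_*^m$ with $\rho_*>1$.*

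*Proof.* By Theorem 4.3, $\rho_*^m\le e_m\le\xi m^2\max(\rho_*,\tau)^m$. The only quantity in (1.3) that can reach $1$ is $f(\overline\mu,\overline\nu)$. Now

$$
(\overline\mu-1)(\overline\mu\,\overline\nu-1)-1=\overline\mu\bigl(\overline\nu(\overline\mu-1)-1\bigr).
$$

When this is nonnegative, $\overline\mu>3/2$, so the second term in the definition of $f$ exceeds $1$. ∎

The constant in (4.6) is not explicit. For the inexact Uzawa method, a different argument gives an explicit one.

**Theorem 4.5** (explicit bound for the inexact Uzawa method). *Assume (1.1) and let $P=P_{\rm uza}$. For every system in $\mathcal C$ and every $t$ with $\max(\rho_*,\rho(T))<t\le1$,*

$$
\|T^m\|_E\le\frac4{t^2-\rho_*^2}\left(\frac{\max(\overline\mu,\overline\nu)}{\min(\underline\mu,\underline\nu)}\right)^{1/2}t^m,\qquad m\ge0 .
$$

*Proof.* Let $\Gamma=\sup_{l\ge0}t^{-l}\|T^l\|$, which is finite and at least $1$, and let $\Delta=t^2-\rho_*^2$. For a real unit vector $\mathbf x_0$, write $\mathbf x_j=T^j\mathbf x_0=(\mathbf u_j,\mathbf v_j)$, so that

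$$
\mathbf u_{j+1}=R\mathbf u_j-B^T\mathbf v_j,\qquad \mathbf v_{j+1}=\mathbf v_j+B\mathbf u_{j+1}-C\mathbf v_j .
$$

With $G=\operatorname{diag}(-R,I)$, the matrix $GT$ is symmetric. Hence $g_{i+j}=\mathbf x_i^TG\mathbf x_j$ depends only on $i+j$, and $|g_l|\le\Gamma t^l$. The recurrences give

$$
g_{2j}=\|\mathbf v_j\|^2-\mathbf u_j^TR\mathbf u_j,\qquad g_{2j+1}=\|\mathbf v_j\|^2-\mathbf v_j^TC\mathbf v_j-\|\mathbf u_{j+1}\|^2 .
$$

Subtracting, and using $R\le\rho_*^2I$, we get $\|\mathbf u_{j+1}\|^2\le\rho_*^2\|\mathbf u_j\|^2+2\Gamma t^{2j}$. By induction, $\|\mathbf u_j\|^2\le2\Gamma t^{2j}/\Delta$. Therefore

$$
\|\mathbf x_j\|^2\le(1+\rho_*^2)\|\mathbf u_j\|^2+g_{2j}\le4\Gamma t^{2j}/\Delta .
$$

Thus $\Gamma^2\le4\Gamma/\Delta$. Passing to the energy norm completes the proof. ∎

### 4.3. Krylov subspace acceleration

After $m$ steps of a preconditioned Krylov subspace method, an initial error $\mathbf w$ becomes $p(T)\mathbf w$, where $p$ is real, $\deg p\le m$, and $p(1)=1$. For a compact set $\mathcal X$, put

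$$
\mathcal E_m(\mathcal X)=\min_{\deg p\le m,\ p(1)=1}\ \max_{z\in\mathcal X}|p(z)|.
$$

An eigenvalue analysis predicts convergence from $\mathcal E_m(\sigma(T))$. The next theorem shows that $\sigma(T)$ has to be replaced with $\Omega\cup\sigma(T)$ as soon as one eigenvalue lies in $\mathcal D$.

**Theorem 4.6** (polynomial bounds for a given spectrum). *Assume (1.1). Let $P=P_{\rm sym}$, or let $P\in\{P_{\rm uza},P_{\rm bt}\}$ and $\overline\mu=1$. Define $\Omega$ by (3.4), and let $0<\varepsilon<1$.*

1. *There is $\xi_\varepsilon$, depending only on $\varepsilon$ and (1.1), such that for every system in $\mathcal C$ and every polynomial $p$,*
$$
\|p(T)\|_E\le\xi_\varepsilon\max\bigl\{|p(z)|:\ \operatorname{dist}(z,\Omega\cup\sigma(T))\le\varepsilon\bigr\}.
$$
*If $\operatorname{dist}(\sigma(T),\Omega)\ge2\varepsilon$, then $\Omega$ may be omitted from this bound.*
2. *Let $\Lambda$ be the spectrum of $T$ for some system in $\mathcal C$, and assume $\Lambda\cap\mathcal D\ne\emptyset$. For instance, $\Lambda=\{0\}$ is allowed. For every $m$ there are a system in $\mathcal C$ with $\sigma(T)=\Lambda$ and a real vector $\mathbf w\ne0$ such that*
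$$
\|p(T)\mathbf w\|_E\ge(1-\varepsilon)\,\mathcal E_m(\Omega\cup\Lambda)\,\|\mathbf w\|_E
$$
*for all real $p$ with $\deg p\le m$ and $p(1)=1$.*

*Proof.* Let $\mathcal X=\Omega\cup\sigma(T)$. From a grid of closed squares of diameter $\varepsilon/2$, select those at distance at most $\varepsilon/2$ from $\mathcal X$. The boundary of their union encloses $\sigma(T)$ and has length at most $c/\varepsilon$. Its points lie at distance between $\varepsilon/2$ and $\varepsilon$ from $\mathcal X$. At these points, (4.2) and Lemma 4.2 with $s=\varepsilon/8$ bound the resolvent of $Z$ in terms of $\varepsilon$ and (1.1). Since $0\in\Omega$, the identity

$$
(zI-T)^{-1}=z^{-1}\bigl(I+X(zI-Z)^{-1}Y\bigr)
$$

gives a similar bound for $T$, and Cauchy's formula proves the estimate. If $\operatorname{dist}(\sigma(T),\Omega)\ge2\varepsilon$, the same argument works with $\mathcal X=\sigma(T)$, because the contour stays at distance at least $\varepsilon$ from $\Omega$.

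For part 2, we weight approximate eigenvectors in the way exact ones are weighted for normal matrices [7]. Let $\mathcal X=\Omega\cup\Lambda$, and let $p_*$ attain $\mathcal E_m(\mathcal X)>0$. By the characterization of best uniform approximations [17], there are finitely many distinct points $\zeta_i\in\mathcal X$ with $|p_*(\zeta_i)|=\mathcal E_m(\mathcal X)$, and weights $\omega_i>0$ of sum $1$, such that

$$
\sum_i\omega_i\overline{p_*(\zeta_i)}\,q(\zeta_i)=0\qquad\text{whenever }\deg q\le m,\ q(1)=0 .
$$

Hence

$$
\Phi(p):=\sum_i\omega_i|p(\zeta_i)|^2\ge\mathcal E_m(\mathcal X)^2\qquad\text{whenever }\deg p\le m,\ p(1)=1 .
$$

As $1\notin\mathcal X$, this forces at least $m+1$ points. So $\Phi$ is positive definite on the polynomials of degree at most $m$.

For each $i$, there is a system in $\mathcal C$ with $\sigma(T_i)\subset\Lambda$ and a vector $\mathbf w_i$ of unit energy norm for which $\|T_i\mathbf w_i-\zeta_i\mathbf w_i\|_E$ is as small as we wish. If $\zeta_i\in\Lambda$, use the given system. Otherwise use Theorem 3.4 with $z_0\in\Lambda\cap\mathcal D$ and $z_1$ close to $\zeta_i$, as Lemma 3.2 permits.

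Form the direct sum of the given system and two copies of each of these systems. Its iteration matrix has spectrum $\Lambda$. Let $\mathbf w$ have the components $0$, $\sqrt{\omega_i}\operatorname{Re}\mathbf w_i$, and $\sqrt{\omega_i}\operatorname{Im}\mathbf w_i$. Then $\|\mathbf w\|_E=1$ and, for real $p$,

$$
\|p(T)\mathbf w\|_E^2=\sum_i\omega_i\|p(T_i)\mathbf w_i\|_E^2 .
$$

The norms $\|T_i\|_E$ are uniformly bounded, so this quadratic form in $p$ tends to $\Phi$ as the residuals tend to zero. Since $\Phi$ is positive definite on a finite-dimensional space, the form eventually dominates $(1-\varepsilon)^2\Phi$. ∎

Applying part 1 to powers of a fixed polynomial shows that, for $\Lambda$ as in part 2, the worst-case factor of the best Krylov method is exactly $\lim_m\mathcal E_m(\Omega\cup\Lambda)^{1/m}$.

Part 2 also holds for the norms $\|K\mathbf w\|$ and $\|P^{-1}K\mathbf w\|$ minimized by GMRES. Indeed, in the normalization of section 2 they are uniformly equivalent to the energy norm, and their squares add over direct sums.

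The lower bound can be made explicit. The set $\Omega$ contains the arc $|z|\le\rho_*$ of the circle $\mathcal O$. The map $z\mapsto z/(1-z)$ sends this arc to the segment $[-ih,ih]$, where $h=\rho_*/\sqrt{1-\rho_*^2}$, and it sends $1,\infty$ to $\infty,-1$. Hence the Green function $g$ of the complement of the arc, with pole at infinity, satisfies $e^{-g(1)}=h/(1+\sqrt{1+h^2})$. Bernstein's lemma [15] bounds $|p(1)|$ by $e^{mg(1)}$ times the maximum of $|p|$ on the arc. Therefore

$$
\mathcal E_m(\Omega)\ge\left(\frac{\rho_*}{1+\sqrt{1-\rho_*^2}}\right)^m .
$$

For $P_{\rm sym}$, this is the Chebyshev factor of the interval $[1-\rho_A,1+\rho_A]$. GMRES can be this slow even when $P^{-1}K$ has the single eigenvalue $1$ and $\rho_S$ is arbitrarily small.

## 5. Illustration

Table 5.1 evaluates (1.2) and (1.3) for the bounds reported in [14, Table 5.1] for a time dependent Stokes problem, with $\underline\nu=0.43$ and $\overline\nu=1.5$. The entries concern the whole class $\mathcal C$ and are not measurements on that problem.

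**Table 5.1.** *The threshold $\rho_*$, with Notay's factor $\hat\rho$ in parentheses where his scaling condition holds.*

| $\underline\mu$ | $\overline\mu$ | $P_{\rm uza}$, $P_{\rm bt}$ | $P_{\rm sym}$ | $P_{\rm bf}$ |
|---|---|---|---|---|
| 0.07 | 1.0 | 0.964 (0.976) | 0.930 (0.953) | 0.950 (0.953) |
| 0.12 | 1.7 | 0.938 | 0.880 (0.921) | 1.042 |
| 0.54 | 1.0 | 0.678 (0.797) | 0.460 (0.684) | 0.594 (0.684) |
| 0.70 | 1.3 | 0.548 | 0.300 (0.621) | 0.534 (0.621) |

With the weaker preconditioner for $A$ (first two rows), knowing the spectral radius can improve (1.2) only slightly. In the second row, Corollary 4.4 shows that no positive bound on $\rho(T)$ excludes exponential transient growth for $P_{\rm bf}$. This is also the parameter set for which [14] reports that this method fails to converge.

## 6. Conclusions

For all four preconditioners, and under (1.1), the spectral radius gives a convergence factor valid uniformly in the system size exactly when it is at least $\rho_*$. Below that threshold, the nonnormality effects that motivated [14] do occur, although $K$ is symmetric and both inner preconditioners are SPD. For the three Uzawa-type methods, these effects slow convergence only to a factor below $1$. For the inexact block factorization with $\overline\nu<2$ and $\overline\mu>1+1/\overline\nu$, they can produce exponential growth.

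The examples are algebraic, and the constant $\gamma$ in Theorem 4.3 may be very small. We do not claim that standard discretizations attain these lower bounds. The analogue of Theorem 4.6 for $P_{\rm bf}$, and for the triangular preconditioners with $\overline\mu>1$, is not settled here.

## References

[1] R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56 (1990), pp. 645–666.

[2] M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), pp. 173–196.

[3] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[4] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

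[5] L. Chen and Y. Wu, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409, 2018.

[6] I. Gohberg, P. Lancaster, and L. Rodman, *Indefinite Linear Algebra and Applications*, Birkhäuser, Basel, 2005.

[7] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[8] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[9] C. Greif, J. Liesen, and J. Ramme, *On Bramble–Pasciak-type preconditioners and their properties*, arXiv:2611.34379, 2026.

[10] D. A. Herrero, *Normal limits of nilpotent operators*, Indiana Univ. Math. J., 23 (1974), pp. 1097–1108.

[11] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\Vert Z-Z^{\ast}\Vert\le\Vert Z+Z^{\ast}\Vert(\log_2n+0.038)$*, Proc. Amer. Math. Soc., 39 (1973), pp. 235–241.

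[12] H. Langer, M. Langer, A. Markus, and C. Tretter, *Spectrum of definite type of self-adjoint operators in Krein spaces*, Linear Multilinear Algebra, 53 (2005), pp. 115–136.

[13] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[14] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 122–146.

[15] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[16] L. Reichel and L. N. Trefethen, *Eigenvalues and pseudo-eigenvalues of Toeplitz matrices*, Linear Algebra Appl., 162–164 (1992), pp. 153–185.

[17] T. J. Rivlin and H. S. Shapiro, *A unified approach to certain problems of approximation and minimization*, J. Soc. Indust. Appl. Math., 9 (1961), pp. 670–699.

[18] B. S. Southworth, A. A. Sivas, and S. Rhebergen, *On fixed-point, Krylov, and $2\times2$ block preconditioners for nonsymmetric problems*, arXiv:1911.02664, 2019.

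[19] W. Zulehner, *Analysis of iterative methods for saddle point problems: A unified approach*, Math. Comp., 71 (2002), pp. 479–505.
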